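# Robust Mean Field Social Control: The Exact Value of an Information Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far communication can lower the minimum attenuation level in linear quadratic robust mean field social control with multiplicative noise. The agents are identical, are coupled only through the cost, and measure their own disturbances. The weights are positive definite, stabilizability and detectability are assumed, and strategies may be nonlinear. Without communication, the level converges as the population grows to a number $\gamma_d$, defined by a stochastic Riccati equation and a deterministic two-objective $H_\infty$ problem. For every sequence of communication delay patterns satisfying the triangle inequality, we compute exactly the infimum over plants of the ratio between the lower limit of the level and $\gamma_d$. For coalitions whose largest member holds a fraction $p$ of the agents, this infimum is $1$ if $p\le 1/2$ and $2\sqrt{p(1-p)}$ otherwise. The same formula holds for bounded-degree networks with a fixed positive delay per hop, where $p$ is the largest fraction that stays connected whichever vanishing fraction of agents is deleted. Among such networks, grids and planar graphs lower the limiting level for no plant.

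**Index Terms.** Robust mean field social control, attenuation level, information patterns, multiplicative noise, expanders.

## I. Introduction

In mean field social control, many similar agents minimize a common cost that couples them through the population average. A basic finding of the theory is that a large population needs no communication. The average can be computed in advance, and strategies based on local data are asymptotically optimal [2].

Robust formulations add adversarial inputs to the dynamics [3], [4]. Xu, Chen, Wang, Wu and Shen [1] start from a bound $\gamma$ on the $L_2$-gain of the population and call the smallest feasible bound the minimum attenuation level. They then fix $\gamma$ and develop learning algorithms for two indefinite Riccati equations. The solutions give decentralized control and disturbance strategies whose joint cost per agent approaches the centralized value. This property does not bound the gain against other disturbances, which can move the average away from its precomputed path. Attenuation levels are studied in [5], in discrete time, for controllers that use the mean field.

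Information constraints belong to team theory. Linear decisions are optimal in static Gaussian teams [6] and in their minimax counterparts [7], and a triangle inequality for delays underlies convex synthesis over networks [8]. Coordination of identical agents with limited information exchange was solved for an $H_2$ criterion in [9]. Limits of local feedback on lattices appear in [10], and sparse approximation of the averaging matrix in [11]. To our knowledge, none of these works determines the effect of a general information pattern on the attenuation level.

### A. Motivation and contributions

We ask: *by how much can a given pattern of communication lower the minimum attenuation level of [1]?*

There are three difficulties. First, multiplicative noise lets the adversary react to each agent's fluctuations. We remove the noise by a change of variables that each agent can compute locally. Second, strategies may be nonlinear and may signal through the dynamics. We linearize them with a Gaussian disturbance, adapting the idea of [6], [7]. Third, the bound must be sharp for every pattern. We combine a trace duality with a family of extremal plants.

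Under Assumption 1 below, and with each agent measuring its own disturbance, the contributions are as follows.

1. The limiting level without communication is identified as $\gamma_d$. Above it, a decentralized linear strategy attains the centralized worst-case cost per agent asymptotically. Below it, every decentralized strategy has infinite worst-case cost in a large population (Theorem 1 and Corollary 2).
2. The best reduction of this level over all plants is computed exactly for every sequence of delay patterns satisfying the triangle inequality (Theorem 2).
3. For coalitions, and for bounded-degree networks with a fixed positive delay per hop, the formula has a threshold at one half of the population (Theorems 3 and 4).

### B. Organization and Notations

Section II states the problem, and Section III reduces it to a deterministic one. Section IV proves the general results. Section V treats coalitions and networks, Section VI gives an example, and Section VII concludes.

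We write $|x|_Q^2=x^\top Qx$ and $\|y\|_T^2=\mathbb E\int_0^T|y|^2dt$. The symbol $\|\cdot\|$ denotes the spectral norm, the $L_2[0,\infty)$ norm or the $L_2$-gain, and $\|\cdot\|_*$ is the nuclear norm. Bold letters stack the signals of all agents, and $y_{(N)}=\frac1N\sum_iy_i$. Matrices of size $N\times N$ act on the agent index. We set $\Pi=\frac1N\mathbf 1\mathbf 1^\top$ and $\Pi^\perp=I-\Pi$. Constants $c$ may change from line to line and never depend on $N$.

## II. Problem formulation

Agent $i\in\{1,\dots,N\}$ obeys

$$dx_i=(Ax_i+Bu_i+Gv_i)\,dt+(Cx_i+Du_i)\,dw_i .\tag{1}$$

The $w_i$ are independent scalar Brownian motions for a filtration $(\mathcal F_t)$. The initial states $x_{i0}$ are i.i.d. and $\mathcal F_0$-measurable, with mean $\bar x_0$, covariance $\Sigma_0$ and $\sigma^2=\mathbb E|x_{i0}|^2<\infty$.

A disturbance $\mathbf v$ is a progressively measurable process with $\|\mathbf v\|_T<\infty$ for all $T$. It may be randomized: $\mathcal F_0$ carries an i.i.d. Gaussian sequence independent of the initial states. The social cost is

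$$J_T=\sum_i\mathbb E\int_0^T\big(|x_i-\Gamma x_{(N)}|_Q^2+|u_i|_R^2-\gamma^2|v_i|^2\big)dt,\tag{2}$$

with $J_T=\infty$ if $\|\mathbf u\|_T=\infty$. Put $\bar Q=(I-\Gamma)^\top Q(I-\Gamma)$ and $Q_\Gamma=Q-\bar Q$. Then

$$\sum_i|x_i-\Gamma x_{(N)}|_Q^2=\sum_i|x_i-x_{(N)}|_Q^2+N|x_{(N)}|_{\bar Q}^2=\sum_i|x_i|_Q^2-N|x_{(N)}|^2_{Q_\Gamma}.\tag{3}$$

**Assumption 1.** $Q>0$, $R>0$, $[A,B|C,D]$ is mean-square stabilizable, and $(A,\bar Q^{1/2})$ is detectable.

A *plant* is a tuple $(A,B,G,C,D,Q,R,\Gamma)$, of any dimensions, satisfying Assumption 1. We fix a mean-square stabilizing gain $K_0$. In particular, $A-BK_0$ is Hurwitz.

**Definition 1.** An *information pattern* is a matrix of delays $\tau_{ij}\in[0,\infty]$ with $\tau_{ii}=0$ and $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. Let $\mathcal I^i_t$ be the completed $\sigma$-field generated by $x_{j0}$ and the paths of $w_j,v_j$ on $[0,t-\tau_{ij}]$, for all $j$ with $\tau_{ij}\le t$. A *strategy* is a causal map $\mathbf v\mapsto\mathbf u$ such that each $u_i$ is $\mathcal I^i$-progressively measurable.

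The delays need not be symmetric. The triangle inequality means that messages can be relayed. Strategies may be nonlinear, time-varying and different for different agents. The *decentralized* pattern has $\tau_{ij}=\infty$ for $i\ne j$.

**Definition 2.** The worst-case cost of a strategy is $\mathcal V=\sup_T\sup_{\mathbf v}J_T$. A level $\gamma$ is *viable* if some strategy has $\mathcal V<\infty$. For a sequence of patterns $\tau^N$, the infimum of the viable levels is denoted by $\gamma_N$.

By causality, $\mathcal V$ is also the supremum of the infinite-horizon cost over square-integrable disturbances.

## III. Reduction to a deterministic population

### A. Useful concepts and results

For $P\ge0$ let $\Upsilon=R+D^\top PD$, $K=\Upsilon^{-1}(B^\top P+D^\top PC)$, $L=\gamma^{-2}G^\top P$, and

$$\mathscr R_\gamma(P)=A^\top P+PA+C^\top PC+Q+\gamma^2L^\top L-K^\top\Upsilon K.\tag{4}$$

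Completing squares gives

$$\begin{aligned}&2x^\top P(Ax+Bu+Gv)+|Cx+Du|_P^2+|x|_Q^2+|u|_R^2-\gamma^2|v|^2\\&\qquad=x^\top\mathscr R_\gamma(P)x+|u+Kx|_\Upsilon^2-\gamma^2|v-Lx|^2.\end{aligned}\tag{5}$$

Let $\gamma_p$ be the infimum of those $\gamma>0$ for which $\mathscr R_\gamma(Y)\le0$ has a solution $Y\ge0$. It is finite by stabilizability. The next lemma collects facts of a standard kind, proved in Appendix A.

**Lemma 1.** The solution of $\dot X=\mathscr R_\gamma(X)$, $X(0)=0$, is nondecreasing. If $\gamma<\gamma_p$, it is unbounded on its interval of existence. If $\gamma>\gamma_p$, it converges to a solution $P_\gamma>0$ of $\mathscr R_\gamma(P)=0$. The matrix $P_\gamma$ is nonincreasing in $\gamma$, and its closed loop $[A-BK+GL\,|\,C-DK]$ is mean-square stable.

For $\gamma>\gamma_p$ and $P=P_\gamma$, define the deterministic *shadow system*

$$\dot m=Am+B\mu+G\xi,\qquad z_p=\begin{bmatrix}Q^{1/2}m\\R^{1/2}\mu\\P^{1/2}(Cm+D\mu)\end{bmatrix},\quad z_s=\begin{bmatrix}\bar Q^{1/2}m\\R^{1/2}\mu\\P^{1/2}(Cm+D\mu)\end{bmatrix}.\tag{6}$$

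For $N$ copies of (6), the output is $\mathbf z=(\Pi^\perp\mathbf z_p,\Pi\mathbf z_s)$. Thus $z_p$ weights deviations from the average, and $z_s$ weights the average.

For $a\in\{p,s\}$, let $\mathcal T_a(\mathcal K)$ be the map $\xi\mapsto z_a$ when $\mu=\mathcal K\xi$ and $m(0)=0$. Define

$$\nu(\gamma)=\inf_{\mathcal K}\max\{\|\mathcal T_p(\mathcal K)\|,\|\mathcal T_s(\mathcal K)\|\},\qquad\gamma_d=\inf\{\gamma>\gamma_p:\nu(\gamma)<\gamma\},\tag{7}$$

where $\mathcal K$ ranges over stable, strictly proper rational matrices. The function $\nu$ is finite by stabilizability and nonincreasing by Lemma 1. Hence $\nu(\gamma)<\gamma$ for all $\gamma>\gamma_d$.

**Remark 1.** The two Riccati equations of [1] are the $H_\infty$ equations for $z_p$ and $z_s$ taken separately. In (7), one controller must serve both outputs. This is a convex multiobjective problem of the kind treated in [12].

For $r\in\mathbb N$, let $E_r$ be the space of step functions $\xi$ on $[0,r]$ with mesh $2^{-r}$, extended by zero. A linear map $\mathcal K:E_r\to L_2[0,r]$ is *causal* if $\xi=0$ on $[0,t]$ implies $\mathcal K\xi=0$ on $[0,t]$. The next two lemmas are proved in Appendices B and C.

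**Lemma 2.** Let $\gamma>\gamma_p$. Suppose that for all large $r$ there is a causal $\mathcal K_r$ with $\|\mathcal T_a(\mathcal K_r)\xi\|_r\le\beta_r\|\xi\|$ for $\xi\in E_r$ and $a=p,s$. If $\beta_r\to\beta$, then $\nu(\gamma)\le\beta$.

**Lemma 3.** For every sequence of patterns, $\liminf_N\gamma_N\ge\gamma_p$.

### B. Removing the noise

Fix $\gamma>\gamma_p$. Let $P(t)$ be either the constant $P_\gamma$ or $X(T-t)$, and use it in $K$, $L$ and (6). For inputs that are square-integrable on $[0,T]$, define

$$\begin{aligned}&de_i=(A-BK+GL)e_i\,dt+(Cx_i+Du_i)\,dw_i,\qquad e_i(0)=x_{i0}-\bar x_0,\\&m_i=x_i-e_i,\qquad\mu_i=u_i+Ke_i,\qquad\xi_i=v_i-Le_i.\end{aligned}\tag{8}$$

Then $(m_i,\mu_i,\xi_i)$ solves (6) pathwise with $m_i(0)=\bar x_0$, and

$$de_i=(A-BK+GL)e_i\,dt+[(C-DK)e_i+Cm_i+D\mu_i]\,dw_i.\tag{9}$$

Put $\mathcal E_T=N\sigma^2+\|\mathbf x\|_T^2+\|\mathbf u\|_T^2$.

**Lemma 4.** We have

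$$J_T=\|\mathbf z\|_T^2-\gamma^2\|\boldsymbol\xi\|_T^2+N\,\mathrm{Tr}(P(0)\Sigma_0)+\sum_i\mathbb E\big(|m_i(T)|^2_{P(T)}-|x_i(T)|^2_{P(T)}\big)+\Delta_T,\tag{10}$$

$$|\Delta_T|\le cN^{-1/2}\mathcal E_T,\qquad N\,\mathbb E|e_{(N)}(T)|^2\le c\,\mathcal E_T/N.\tag{11}$$

If $P$ is constant, $c$ does not depend on $T$.

*Proof:* In both cases $\dot P+\mathscr R_\gamma(P)=0$. Apply Itô's formula to $|x_i|_P^2$ and the chain rule to $|m_i|_P^2$, and use (5). The remaining squares coincide, because $u_i+Kx_i=\mu_i+Km_i$ and $v_i-Lx_i=\xi_i-Lm_i$. Subtracting, summing over $i$ and using (3) gives (10) with

$$\Delta_T=N\,\mathbb E\int_0^T\big(|m_{(N)}|_{Q_\Gamma}^2-|x_{(N)}|^2_{Q_\Gamma}\big)dt.$$

The $w_i$ are independent, and so are the centered variables $e_i(0)$. Variation of constants and the Itô isometry therefore give

$$\|e_{(N)}\|_T^2+\mathbb E|e_{(N)}(T)|^2\le c\,\mathcal E_T/N^2.$$

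For constant $P$, the matrix $A-BK+GL$ is Hurwitz, so $c$ is uniform in $T$. Now (11) follows from $m_{(N)}=x_{(N)}-e_{(N)}$, $N\|x_{(N)}\|_T^2\le\mathcal E_T$ and the Cauchy–Schwarz inequality. $\square$

For an Itô process $y$ with drift $b$ and diffusion $s$, write $y^\eta(t)=y(\max\{t-\eta,0\})$. For $\eta\le1$,

$$\|y-y^\eta\|_T^2\le2\eta\big(\|b\|_T^2+\|s\|_T^2\big).\tag{12}$$

The next lemma shows that the adversary can prescribe $\boldsymbol\xi$ almost exactly.

**Lemma 5.** Fix $T$, let $P(t)=X(T-t)$, and let $N$ be large. Take any strategy with $\mathcal V<\infty$ and any $\mathcal F_0$-measurable signal $\mathbf g$ with $\|\mathbf g\|_T<\infty$. There is a square-integrable process $\boldsymbol\mu$ with the following properties.

1. The path of $\mu_i$ on $[0,t]$ is a function of the initial states, the Brownian motions, and the paths on $[0,t]$ of those $g_j$ with $\tau_{ij}\le t$.
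2. If $\mathbf z$ is the shadow output for inputs $(\boldsymbol\mu,\mathbf g)$ and initial states $\bar x_0$, then

$$\mathcal V\ge N\,\mathrm{Tr}(X(T)\Sigma_0)+\|\mathbf z\|_T^2-\gamma^2\|\mathbf g\|_T^2-cN^{-1/2}\mathcal B,\qquad\mathcal B=\|\mathbf z\|_T^2+\|\mathbf g\|_T^2+N\sigma^2.\tag{13}$$

The constant $c$ and the required size of $N$ depend only on the plant, $\gamma$ and $T$.

*Proof:* Use $v_i=g_i+Le_i^\eta$ with $\eta=1/N$. By causality, this defines $\mathbf v$ successively on intervals of length $\eta$. All signals remain square-integrable because $\mathcal V<\infty$.

Define $\mathcal H_t^i$ like $\mathcal I_t^i$, with $g_j$ in place of $v_j$. The triangle inequality gives $\mathcal H^j_{t-\tau_{ij}}\subset\mathcal H^i_t$. Suppose that every $v_j$ is $\mathcal H^j$-adapted up to time $k\eta$. Then $u_i$, $x_i$ and $e_i$ are $\mathcal H^i$-adapted up to $k\eta$, so $v_i$ is $\mathcal H^i$-adapted up to $(k+1)\eta$. Induction proves 1) for $\mu_i=u_i+Ke_i$.

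Let $\mathbf d=\boldsymbol\xi-\mathbf g$, so that $d_i=L(e_i^\eta-e_i)$. By (8) and (12), $\|\mathbf d\|_T^2\le c\,\mathcal E_T/N$. By (6), (9) and Gronwall's inequality,

$$\mathcal E_T\le c\big(\|\boldsymbol\mu\|_T^2+\|\mathbf g\|_T^2+\|\mathbf d\|_T^2+N\sigma^2\big).$$

Since $R>0$, we have $\|\boldsymbol\mu\|_T\le c\|\mathbf z\|_T$. Thus $\mathcal E_T\le c\mathcal B$ for large $N$. Replacing $\boldsymbol\xi$ by $\mathbf g$ therefore changes the first two terms of (10) by at most $cN^{-1/2}\mathcal B$. As $P(T)=0$, (13) follows from Lemma 4. $\square$

### C. Removing the nonlinearity

**Proposition 1.** Fix $\gamma>\gamma_p$, $r\in\mathbb N$ and $\varepsilon>0$. For all large $N$ and every pattern for which $\gamma$ is viable, there is a matrix $\mathbf K=(\mathcal K_{ij})$ of causal linear maps $E_r\to L_2[0,r]$ such that:

1. $\mathcal K_{ij}=0$ whenever $\tau_{ij}>r$;
2. with $\boldsymbol\mu=\mathbf K\boldsymbol\xi$, zero initial states and weight $P_\gamma$, we have $\|\mathbf z\|_r\le(\gamma+\varepsilon)\|\boldsymbol\xi\|$ on $E_r^N$.

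*Proof:* Choose $\delta\in(0,1)$ with $b:=(\gamma^2+\delta)/(1-\delta)<(\gamma+\varepsilon)^2$. Choose $T\ge r$ with $X(T-r)\ge(1-\delta)P_\gamma$. Let $\mathcal C$ be the linear space of causal $\mathbf K$ satisfying 1). Let $\Phi(\mathbf K)\ge0$ be the matrix of the form $\boldsymbol\xi\mapsto\|\mathbf z\|_r^2$ of 2) in an orthonormal basis of $E_r^N$.

Take $\Sigma>0$ with $\mathrm{Tr}\,\Sigma=1$. Let $\mathbf g\in E_r^N$ be an $\mathcal F_0$-measurable centered Gaussian element with covariance $\lambda^2\Sigma$, independent of the initial states. If $N$ is large, and then $\lambda$ is large, (13) gives $\|\mathbf z\|_T^2\le(\gamma^2+\delta)\lambda^2$. The required size of $N$ does not depend on $\Sigma$.

Project all signals orthogonally in $L_2(\Omega)$ onto the span of the coordinates of $\mathbf g$. This projection fixes $\mathbf g$, annihilates constants and commutes with deterministic linear maps. It sends $\boldsymbol\mu$ to $\mathbf K\mathbf g$ for a unique linear $\mathbf K$. It sends $\mathbf z$ to the zero-state output for $(\mathbf K\mathbf g,\mathbf g)$, without increasing its norm.

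For $t\le r$, let $\mathbf g'$ collect the paths on $[0,t]$ of the $g_j$ with $\tau_{ij}\le t$. A linear functional of $\mathbf g$ that is uncorrelated with $\mathbf g'$ is centered and, by Lemma 5, independent of $\mu_i|_{[0,t]}$. Hence the projection of $\mu_i|_{[0,t]}$ is a linear function of $\mathbf g'$ alone. This shows that $\mathbf K\in\mathcal C$.

Restricting to $[0,r]$ and replacing $P(t)$ by $P_\gamma$ yields

$$\inf_{\mathbf K\in\mathcal C}\mathrm{Tr}(\Sigma\Phi(\mathbf K))\le b.$$

Since $\Phi\ge0$, this extends to singular $\Sigma$ by mixing with a small multiple of the identity. The function $\mathrm{Tr}(\Sigma\Phi(\mathbf K))$ is continuous, convex in $\mathbf K$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem [13] gives $\inf_{\mathcal C}\lambda_{\max}(\Phi(\mathbf K))\le b$, which proves 2). $\square$

## IV. The value of an information pattern

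### A. A decentralized strategy above $\gamma_d$

We use the full-information $H_\infty$ theorem [14, Ch. 17]. Consider a stabilizable system whose output has injective control feedthrough and no disturbance feedthrough, and whose control channel has no invariant zeros on the imaginary axis. A stabilizing controller with gain below $\gamma$ exists if and only if the associated Riccati equation has a positive semidefinite stabilizing solution.

Fix $\gamma>\gamma_d$ and $P=P_\gamma$. Choose $\mathcal K$ in (7) with both gains at most some $\beta<\gamma$. The map $\mathcal M:\xi\mapsto m$ is stable because $Q>0$, so $\mathcal K$ has the stabilizing implementation $\mu=-K_0m+(\mathcal K+K_0\mathcal M)\xi$. By Assumption 1, the theorem applies to $z_s$. Hence

$$A^\top S+SA+\bar Q+C^\top PC+\gamma^2L_s^\top L_s-K_s^\top\Upsilon K_s=0\tag{14}$$

has a stabilizing solution $S\ge0$, where $K_s=\Upsilon^{-1}(B^\top S+D^\top PC)$ and $L_s=\gamma^{-2}G^\top S$. This is the second Riccati equation of [1].

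A *$p$-saddle trajectory* of (6) has $(\mu,\xi)=(-Km,Lm)$, and an *$s$-saddle trajectory* has $(\mu,\xi)=(-K_sm,L_sm)$. Put $P_p=P$ and $P_s=S$. Suppose that a trajectory is the sum of the $a$-saddle trajectory from $y$ and a square-integrable trajectory $(m',\mu',\xi')$ from $0$. Then

$$\|z_a\|^2-\gamma^2\|\xi\|^2=|y|^2_{P_a}+\|z_a'\|^2-\gamma^2\|\xi'\|^2.\tag{15}$$

To see this, integrate (5), or its analogue for (14), along the full and the primed trajectories. The right-hand sides coincide.

Let $(m^*,\mu^*,\xi^*)$ be the $s$-saddle trajectory from $\bar x_0$. With $e_i$ from (8), define the decentralized strategy

$$u_i=-Ke_i+\mu^*+\mathcal K(v_i-Le_i-\xi^*).\tag{16}$$

If the argument of $\mathcal K$ vanishes, then $e_i=x_i-m^*$ and (16) is the control law of [1]. The last term responds to departures from the predicted disturbance.

**Theorem 1.** Suppose Assumption 1 holds and $\gamma>\gamma_d$. Put $J^*=\mathrm{Tr}(P\Sigma_0)+|\bar x_0|_S^2$.

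1. For large $N$, strategy (16) has $\mathcal V\le NJ^*+c\sqrt N\sigma^2$. In particular, its gain from zero initial states is at most $\gamma$.
2. Every sequence of strategies, for any patterns, has $\liminf_N\mathcal V/N\ge J^*$.

*Proof:* 1) Fix $\mathbf v$ and $T$, and put $\xi_i'=\xi_i-\xi^*$. Then $\mu_i=\mu^*+\mathcal K\xi_i'$.

On each sample path, let $y_i=m_i(T)-m_{(N)}(T)$. Continue the shadow system beyond $T$ with the same law for $\mu_i$ and with

$$\xi_i(t)=Le^{(A-BK+GL)(t-T)}y_i .$$

This continuation has $\xi_{(N)}=0$. By (15), applied to the deviations from the average, the integral of $|\mathbf z|^2-\gamma^2|\boldsymbol\xi|^2$ over $[T,\infty)$ is at least $\sum_i|y_i|_P^2$.

Next apply (15) to the average on $[0,\infty)$ and use both gain bounds. The integral over $[0,\infty)$ is at most $N|\bar x_0|_S^2-(\gamma^2-\beta^2)\int_0^T|\boldsymbol\xi'|^2dt$.

Insert these two bounds into (10), and use $\sum_i|x_i(T)|_P^2\ge N|x_{(N)}(T)|_P^2$. This gives

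$$J_T\le NJ^*-(\gamma^2-\beta^2)\|\boldsymbol\xi'\|_T^2+\Delta_T+N\,\mathbb E\big(|m_{(N)}(T)|_P^2-|x_{(N)}(T)|_P^2\big).$$

The maps $\mathcal K,\mathcal M$ are stable and strictly proper, and (9) is mean-square stable. Therefore, uniformly in $T$,

$$\mathcal E_T+\mathbb E|\mathbf m(T)|^2\le c\big(\|\boldsymbol\xi'\|_T^2+N\sigma^2\big).$$

By (11), the last two terms in the bound on $J_T$ total at most $cN^{-1/2}(\|\boldsymbol\xi'\|_T^2+N\sigma^2)$. For large $N$, the negative term absorbs the part involving $\boldsymbol\xi'$.

2) We may assume $\mathcal V<\infty$. Let $\ell_T$ be the infimum over $\mu$ of $\int_0^T|z_s|^2dt$, with disturbance $\xi^*$, initial state $\bar x_0$ and weight $X(T-t)$. Apply Lemma 5 with $g_i=\xi^*$. Since $\|\mathbf z\|_T^2\ge N\ell_T$,

$$\liminf_N\mathcal V/N\ge\mathrm{Tr}(X(T)\Sigma_0)+\ell_T-\gamma^2\|\xi^*\|^2 .$$

It suffices to consider the case $\liminf_T\ell_T<\infty$. Along a sequence attaining this lower limit, near-minimizers extended by zero have a weak limit point $\mu\in L_2$. Lower semicontinuity on bounded intervals gives $\|z_s\|^2\le\liminf_T\ell_T$ for this $\mu$ and the weight $P$. Detectability gives $m\in L_2$, so (15) yields $\|z_s\|^2-\gamma^2\|\xi^*\|^2\ge|\bar x_0|_S^2$. Let $T\to\infty$. $\square$

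### B. The exact reduction factor

For a sequence of patterns, let $\mathcal S_N(T)$ be the space of real $N\times N$ matrices $W$ with $W_{ij}=0$ whenever $\tau^N_{ij}>T$. Define

$$\rho_N(T)=\min_{W\in\mathcal S_N(T)}\big(\|\Pi(I-W)\|+\|\Pi^\perp W\|\big),\qquad\rho=\inf_{T>0}\liminf_{N\to\infty}\rho_N(T).\tag{17}$$

The first term measures how well $W$ reproduces the average. The second measures the disagreement that $W$ creates. Taking $W=0$ shows that $\rho\le1$.

**Theorem 2.** For every sequence of information patterns and every plant satisfying Assumption 1,

$$\rho\,\gamma_d\le\liminf_N\gamma_N\le\limsup_N\gamma_N\le\gamma_d.\tag{18}$$

The factor $\rho$ is exact for every sequence of patterns:

$$\inf_{\text{plants with }\gamma_d>0}\frac{\liminf_N\gamma_N}{\gamma_d}=\rho.\tag{19}$$

The infimum is unchanged if restricted to stable plants with scalar $u_i,v_i$ and $C=D=0$.

*Proof:* The upper bound in (18) follows from Theorem 1.

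*Step 1: duality.* Fix $N$ and $r$, and suppose $\varrho=\rho_N(r)>0$. This number is the distance from $\Pi$ to $\mathcal S_N(r)$ in the norm $E\mapsto\|\Pi E\|+\|\Pi^\perp E\|$. For the trace inner product, the dual norm is $\max\{\|\Pi Y\|_*,\|\Pi^\perp Y\|_*\}$. By the Hahn–Banach theorem, some $Y\perp\mathcal S_N(r)$ has dual norm one and $\mathrm{Tr}(\Pi Y)=\varrho$. Set

$$M_s=\Pi Y/\varrho,\qquad M_p=-\Pi^\perp Y/\varrho.$$

Both have nuclear norm at most $1/\varrho$. Their difference is $Y/\varrho$, so they agree on all entries with $\tau_{ij}\le r$. These entries include the diagonal, so both have trace one.

*Step 2: one controller for both outputs.* Let $\mathbf K$ be as in Proposition 1, and define the causal map

$$\mathcal K=\sum_{i,j}(M_s)_{ij}\mathcal K_{ij}=\sum_{i,j}(M_p)_{ij}\mathcal K_{ij}.$$

Let $\mathbf T_a$ be the block operator $\boldsymbol\xi\mapsto\mathbf z_a$ under $\mathbf K$. Since $\mathrm{Tr}\,M_a=1$, linearity of (6) gives

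$$\mathcal T_a(\mathcal K)=\sum_{i,j}(M_a)_{ij}(\mathbf T_a)_{ij}.$$

Take a singular value decomposition $M_a=\sum_ks_kf_kh_k^\top$ with $s_k>0$. The $f_k$ lie in the range of $\Pi$ if $a=s$, and of $\Pi^\perp$ if $a=p$. Hence

$$\|\mathcal T_a(\mathcal K)\xi\|_r\le\sum_ks_k\|f_k^\top\mathbf T_a(h_k\otimes\xi)\|_r\le\frac{\gamma+\varepsilon}{\varrho}\|\xi\|,\qquad\xi\in E_r.$$

*Step 3: the lower bound.* Assume $\rho>0$ and take $\gamma>\liminf_N\gamma_N$. Then $\gamma$ is viable for infinitely many $N$, and $\gamma>\gamma_p$ by Lemma 3. For each large $r$, apply Step 2 with $\varepsilon=1/r$ and with a large such $N$ satisfying $\rho_N(r)\ge\rho-1/r$. Lemma 2 gives $\nu(\gamma)\le\gamma/\rho$.

Every $\gamma'>\gamma/\rho$ then satisfies $\nu(\gamma')\le\nu(\gamma)<\gamma'$. Thus $\gamma_d\le\gamma/\rho$, which proves (18).

*Step 4: two incompatible frequency bands.* Fix $\varepsilon\in(0,1)$. There are $T$ and $\alpha,\beta>0$ with $\alpha+\beta\le\rho+\varepsilon$ such that, for infinitely many $N$, some $W\in\mathcal S_N(T)$ satisfies

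$$\|\Pi^\perp W\|\le\alpha,\qquad\|\Pi(I-W)\|\le\beta.$$

These matrices have $\|W\|\le1+\alpha+\beta\le3$.

Let $F_k$ be the stable Butterworth filter with $|F_k(\mathrm i\omega)|^2=1/(1+\omega^{2k})$. Put $H_k(s)=s^kF_k(s)/(1+\varepsilon s)$. Both are strictly proper, and $|F_k|^2+|H_k|^2\le1$ on the imaginary axis.

Let $g=1/((1+2\varepsilon)(\alpha+\beta))$. We claim that for some $k$, no $\mathcal K\in H_\infty$ satisfies

$$\|F_k\mathcal K\|\le\alpha g,\qquad\|H_k(1-\mathcal K)\|\le\beta g,\qquad\varepsilon\|\mathcal K\|\le g.\tag{20}$$

Otherwise, take a weak-$*$ limit point $\mathcal K\in H_\infty$ of solutions as $k\to\infty$. For some $\omega_1>1$, its boundary values satisfy, almost everywhere,

$$|\mathcal K(\mathrm i\omega)|\le\alpha g\ \text{ on }(0,1),\qquad|1-\mathcal K(\mathrm i\omega)|\le(1+\varepsilon)\beta g\ \text{ on }(1,\omega_1).$$

These two closed discs are disjoint. A bounded analytic function cannot jump in this way, by the following variant of Lindelöf's classical observation.

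By Runge's theorem, some polynomial $q$ is within $1/20$ of $0$ on the first disc and within $1/20$ of $1$ on the second. Put $f=q\circ\mathcal K\in H_\infty$. As $t\downarrow0$, the Poisson kernel at $t+\mathrm i$ gives mass tending to $1/2$ to each of the two intervals. The Poisson formula for $f$ gives $\limsup|f(t+\mathrm i)|\le0.55$. The formula for $f^2$ gives $\liminf|f(t+\mathrm i)|^2\ge0.44$. This contradiction proves the claim.

*Step 5: the extremal plant.* Fix such a $k$. Take $C=D=0$ and a realization $(A,B,G)$, with $A$ Hurwitz, of the two outputs

$$c_px=\alpha^{-1}F_ku,\qquad c_sx=\beta^{-1}H_k(v-u).$$

For $\eta>0$, set

$$R=\varepsilon^2,\quad Q=c_p^\top c_p+\eta I,\quad\bar Q=c_s^\top c_s+\eta I,\quad\Gamma=I-Q^{-1/2}\bar Q^{1/2}.$$

Finally multiply $(A,B,G)$ by $\theta>0$, which only rescales frequency. Assumption 1 holds. Since $C=D=0$, the function $\nu$ is constant, and Step 4 gives $\gamma_d\ge\nu\ge g$ for all $\eta$ and $\theta$.

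Use the admissible strategy $\mathbf u(t)=W\mathbf v(t-T)$, with $\mathbf u=0$ before time $T$. Without the delay, the two main outputs would satisfy, at each frequency,

$$|\alpha^{-1}F_k\Pi^\perp W\mathbf v|^2+|\beta^{-1}H_k\Pi(I-W)\mathbf v|^2\le|\mathbf v|^2.$$

The delay adds at most $3\beta^{-1}\sup_\omega|H_k(\mathrm i\omega)(1-e^{-\mathrm i\omega\theta T})|$ to the gain. This is below $\varepsilon$ for small $\theta$, because $H_k$ is strictly proper. The weight $R$ adds at most $3\varepsilon$. The terms $\eta I$ add at most $\varepsilon$ for small $\eta$, uniformly in $N$ and $\theta$.

Since $A$ is Hurwitz, the initial states add only a fixed square-integrable output. Hence $\gamma_N\le1+5\varepsilon$ for infinitely many $N$, and

$$\liminf_N\gamma_N/\gamma_d\le(1+5\varepsilon)(1+2\varepsilon)(\rho+\varepsilon).$$

Letting $\varepsilon\to0$ proves (19). $\square$

**Corollary 1.** Under Assumption 1, if $Q_\Gamma\ge0$ or $Q_\Gamma\le0$, then $\gamma_N\to\gamma_d$ for every sequence of patterns.

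*Proof:* If $Q_\Gamma\ge0$, then $|z_s|\le|z_p|$ pointwise, so Step 2 needs only $M_p=\Pi^\perp/(N-1)$. If $Q_\Gamma\le0$, it needs only $M_s=\Pi$. Each matrix has trace and nuclear norm one, so Step 3 applies with $1$ in place of $\rho$. $\square$

**Remark 2.** Communication can therefore lower the limiting level only when $Q_\Gamma$ is indefinite. It does not do so when $\Gamma$ is a multiple of the identity, as in the example of [1].

## V. Coalitions and networks

Define

$$\varphi(p)=\begin{cases}1,&0\le p\le1/2,\\2\sqrt{p(1-p)},&1/2<p\le1.\end{cases}$$

For a set $U$ of agents, $\Pi_U$ is the orthogonal projection onto its indicator vector, and $I_U$ is the coordinate projection.

### A. Coalitions

Partition the agents into coalitions, with $\tau_{ij}=0$ inside a coalition and $\tau_{ij}=\infty$ between coalitions.

**Theorem 3.** If $N\ge2$ and the largest coalition has $p_NN$ members, then $\rho_N(T)=\varphi(p_N)$ for every $T$. Hence $\rho=\varphi(\limsup_Np_N)$.

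*Proof:* Write $p=p_N$ and $q=1-p$, and let $W$ be block diagonal for the partition.

Suppose $p\le1/2$. The coalition sizes are then the side lengths of a closed, possibly degenerate, plane polygon. So there is $\zeta\in\mathbb C^N$, constant on coalitions, with $|\zeta_i|=1$ and $\sum_i\zeta_i=0$. Put

$$k=\tfrac1N\mathbf 1^\top W\mathbf 1=\tfrac1N\zeta^*W\zeta.$$

Then $\|\Pi(I-W)\|\ge|1-k|$ and $\|\Pi^\perp W\|\ge|k|$. Thus $\rho_N(T)=1$.

Suppose $1/2<p<1$. Let $f_1,f_2$ be the normalized indicators of the largest coalition $U$ and its complement, and put $k_l=f_l^\top Wf_l$. The unit vectors $\sqrt pf_1+\sqrt qf_2$ and $\sqrt qf_1-\sqrt pf_2$ lie in the ranges of $\Pi$ and $\Pi^\perp$, respectively. Therefore

$$\begin{aligned}\|\Pi(I-W)\|&\ge(\sqrt pf_1+\sqrt qf_2)^\top(I-W)(\sqrt qf_1+\sqrt pf_2)=\sqrt{pq}\,(2-k_1-k_2),\\\|\Pi^\perp W\|&\ge(\sqrt qf_1-\sqrt pf_2)^\top W(\sqrt pf_1-\sqrt qf_2)=\sqrt{pq}\,(k_1+k_2).\end{aligned}$$

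Adding gives $\rho_N(T)\ge2\sqrt{pq}$. For the reverse inequality, take

$$W_U=p\,\Pi_U+q\,I_{U^c}.\tag{21}$$

The symmetric matrix $W_U-\Pi$ has eigenvalues $\pm\sqrt{pq}$ on the span of $f_1,f_2$. Its other eigenvalues are $0$ or $q\le\sqrt{pq}$. Each term in (17) is thus at most $\sqrt{pq}$. For $p=1$, take $W=\Pi$. $\square$

**Corollary 2.** Under Assumption 1, $\gamma_N\to\gamma_d$ for the decentralized pattern, and for all partitions in which no coalition has more than $N/2$ members. In these cases, if $\gamma<\gamma_d$ and $N$ is large, every strategy has $\mathcal V=\infty$.

*Proof:* Combine Theorems 2 and 3. $\square$

### B. Bounded-degree networks

Let $\mathcal G_N$ be undirected graphs on the agents, with degrees at most a fixed $d$. Let $\tau_{ij}=h\,\mathrm{dist}(i,j)$ for a fixed $h>0$. Let $Np_N(\varepsilon)$ be the smallest size to which the largest component can be reduced by deleting at most $\varepsilon N$ vertices. Put

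$$p_\infty=\sup_{\varepsilon>0}\limsup_{N\to\infty}p_N(\varepsilon).$$

**Theorem 4.** For these patterns, $\rho=\varphi(p_\infty)$. In particular, some plant has $\liminf_N\gamma_N<\gamma_d$ if and only if $p_\infty>1/2$.

*Proof:* For the lower bound, fix $T$ and a small $\varepsilon$, and take a deleted set $Z$ attaining $p_N(\varepsilon)$. Let $U$ consist of the vertices at distance greater than $T/h$ from $Z$. Then $|U|\ge(1-\delta)N$ with $\delta=\varepsilon(d+1)^{T/h}$, so $\|\Pi-\Pi_U\|\le\sqrt\delta$.

Let $W$ attain $\rho_N(T)$. Since $\|W-\Pi\|\le1$, both $\|W\|$ and $\|I-W\|$ are at most $2$. A path of length at most $T/h$ starting in $U$ avoids $Z$. The restriction of $W$ to $U\times U$ is therefore block diagonal, with blocks of size at most $Np_N(\varepsilon)$. Replacing $\Pi$ by $\Pi_U$ in (17) and applying Theorem 3 on $U$ gives

$$\rho_N(T)\ge\varphi\big(\min\{1,p_N(\varepsilon)/(1-\delta)\}\big)-4\sqrt\delta.$$

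Let $N\to\infty$ and then $\varepsilon\to0$. This gives $\rho\ge\varphi(p_\infty)$.

For the upper bound we may assume $p_\infty>p>1/2$. For some $\varepsilon\in(0,1)$, we have $p_N(\varepsilon)>p$ infinitely often. For these $N$, we use the standard extraction of an expander from a graph without small separators (cf. [15]).

Start with all vertices in $U$. While some nonempty $Y\subset U$ with $|Y|\le|U|/2$ sends at most $\varepsilon|Y|$ edges to $U\setminus Y$, remove $Y$ from $U$. At most $\varepsilon N$ edges are cut in total. After deleting one endpoint of each, every component lies in a removed set or in the final $U$. The removed sets have size at most $N/2$, so $|U|>pN$.

In the graph induced on $U$, every set $Y$ of at most half the vertices has at least $\varepsilon|Y|$ boundary edges. By the discrete Cheeger inequality [16], its Laplacian $\Lambda$ has spectrum in $[\varepsilon^2/(2d),2d]$ on the vectors with zero sum. Hence $(I_U-\Lambda/(2d))^k$ lies in $\mathcal S_N(kh)$ and is within $(1-\varepsilon^2/(4d^2))^k$ of $\Pi_U$.

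Substitute this matrix for $\Pi_U$ in (21), with coalition fraction $|U|/N$. We obtain

$$\rho_N(kh)\le\varphi(p)+2\big(1-\varepsilon^2/(4d^2)\big)^k$$

for infinitely many $N$. Let $k\to\infty$ and $p\uparrow p_\infty$. The last assertion follows from Theorem 2. $\square$

**Remark 3.** Grids of fixed dimension have $p_\infty=0$, as one sees by cutting along coordinate hyperplanes. So do bounded-degree planar graphs, where deleting $O(\sqrt{N/\delta})$ vertices leaves components of size at most $\delta N$ [17]. Two equal bounded-degree expanders joined by $o(N)$ edges have $p_\infty=1/2$. None of these networks lowers the limiting level of any plant.

## VI. Numerical example

For $\varepsilon\in(0,1)$, take $C=D=0$, $A=-I_2$, $R=\varepsilon$ and

$$B=\begin{bmatrix}1\\-1\end{bmatrix},\quad G=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1-\varepsilon&0\\0&\varepsilon\end{bmatrix},\quad\Gamma=\begin{bmatrix}1&0\\0&1-\varepsilon^{-1/2}\end{bmatrix}.$$

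Then $\bar Q=\mathrm{diag}(0,1)$. With $k=\mathcal K(0)$, the two squared gains at frequency zero are

$$k^2+\varepsilon(1-k)^2\qquad\text{and}\qquad\varepsilon k^2+(1-k)^2.$$

For a constant controller these are the peak values, and constant controllers may be used in (7) by Lemma 2.

Each expression has minimum $\varepsilon/(1+\varepsilon)$. Both Riccati equations therefore have positive semidefinite stabilizing solutions for $\gamma>\sqrt{\varepsilon/(1+\varepsilon)}$. The maximum of the two expressions is smallest at $k=1/2$, so $\gamma_d=\frac12\sqrt{1+\varepsilon}$. The ratio of these thresholds is unbounded as $\varepsilon\to0$. Between them, the strategies of [1] are well defined, but no decentralized strategy meets the gain bound for large $N$.

Now let a coalition $U$ hold a fraction $p\ge1/2$. Use $\mathbf u=(\varepsilon I+(1-\varepsilon)W_U)\mathbf v/(1+\varepsilon)$. The gain again peaks at frequency zero, and completing the square shows that its square is

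$$\frac{\varepsilon+(1-\varepsilon)^2\|W_U-\Pi\|^2}{1+\varepsilon}=\frac{\varepsilon+(1-\varepsilon)^2p(1-p)}{1+\varepsilon}.$$

Thus every strict majority lowers the level of this one plant. The table compares this gain with the lower bound of Theorem 2 for $\varepsilon=0.01$.

| $p$ | 0.5 | 0.6 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| Lower bound $\varphi(p)\gamma_d$ | 0.5025 | 0.4923 | 0.4352 | 0.3015 | 0 |
| Gain attained | 0.5025 | 0.4927 | 0.4380 | 0.3118 | 0.0995 |

## VII. Conclusion

Without communication, the limiting attenuation level is set by a single controller that must serve both the average and the deviations from it. The largest reduction that an information pattern can deliver is given exactly by (17). For coalitions and bounded-degree networks, any reduction requires a well-connected majority.

The sharpness in (19) is over plants of arbitrary order, and a particular plant may gain less. The attainability results use each agent's measurement of its own disturbance. The lower bounds remain valid when only states are measured, but we have not determined the exact level in that case.

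## Appendix A. Proof of Lemma 1

Let

$$\mathscr L_{K,L}(Y)=(A-BK+GL)^\top Y+Y(A-BK+GL)+(C-DK)^\top Y(C-DK).$$

By (5), $\mathscr R_\gamma(P)$ is the saddle value of $\mathscr L_{K,L}(P)+Q+K^\top RK-\gamma^2L^\top L$, attained at $(K(P),L(P))$. Its derivative at $P$ is therefore $\mathscr L_{K(P),L(P)}$, and

$$\mathscr R_\gamma(Y)-\mathscr R_\gamma(X)\ge\mathscr L_{K(Y),L(X)}(Y-X).$$

Flows generated by these operators preserve positive semidefiniteness. Since $\dot X(0)=Q>0$, the function $X$ is nondecreasing and positive definite for $t>0$. Likewise $X(t)\le Y$ whenever $Y\ge0$ and $\mathscr R_\gamma(Y)\le0$.

A bounded $X$ converges to a zero of $\mathscr R_\gamma$. Thus $X$ is unbounded for $\gamma<\gamma_p$. For $\gamma>\gamma_p$, its limit $P=P_\gamma$ is the least $Y\ge0$ with $\mathscr R_\gamma(Y)\le0$. This limit is nonincreasing in $\gamma$ because $\mathscr R_\gamma$ is.

For stability, take $\gamma_1\in(\gamma_p,\gamma)$, and put $a=\gamma^2/\gamma_1^2$ and $Y=aP_{\gamma_1}>P$. Using the gain $K(P_{\gamma_1})$ shows that $\mathscr R_\gamma(Y)\le-(a-1)Q<0$.

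For $\Xi>0$, the matrix $F(\Xi)=\Xi\mathscr R_\gamma(\Xi^{-1})\Xi$ is the minimum over $Z$, in the semidefinite order, of

$$A\Xi+\Xi A^\top-BZ-Z^\top B^\top+(C\Xi-DZ)^\top\Xi^{-1}(C\Xi-DZ)+\Xi Q\Xi+Z^\top RZ+\gamma^{-2}GG^\top.$$

This expression is jointly matrix convex, so $F$ is matrix convex. Since $F(P^{-1})=0$, the tangent inequality at $P^{-1}$ gives

$$0>F(Y^{-1})\ge P^{-1}\mathscr L_{K(P),L(P)}(P-PY^{-1}P)\,P^{-1}.$$

As $P-PY^{-1}P>0$, this is a strict Lyapunov inequality for mean-square stability. $\square$

## Appendix B. Proof of Lemma 2

Extend each $\mathcal K_r\xi$ by zero. The maps $\mathcal K_r$ are uniformly bounded because $R>0$. A diagonal subsequence converges weakly on the dense subspace $\bigcup_rE_r$. Its limit extends to a bounded causal operator on $L_2[0,\infty)$. Both gains of this operator are at most $\beta$, by lower semicontinuity on bounded intervals.

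The causal operators with these bounds form a convex set that is compact in the weak operator topology. We now use the shift-averaging idea of [18]. If $\mathsf S_h$ is the right shift, the set is preserved by the commuting continuous affine maps $\mathcal K\mapsto\mathsf S_h^*\mathcal K\mathsf S_h$. The Markov–Kakutani theorem gives a common fixed point. Being causal, it commutes with all shifts, so it has a transfer function $\mathcal K\in H_\infty$.

Since $Q>0$, the map $\mathcal M:\xi\mapsto m$ is also in $H_\infty$. Put $\mathcal Y=\mathcal K+K_0\mathcal M$. Then

$$\mathcal M=(sI-A+BK_0)^{-1}(B\mathcal Y+G),\qquad\mathcal T_a=U_a+V_a\mathcal Y,$$

where $U_a,V_a$ are fixed stable proper rational matrices and $U_a$ is strictly proper. Every stable, strictly proper rational $\mathcal Y$ gives a controller allowed in (7).

Map the half-plane to the unit disc and replace $\mathcal Y(z)$ by $\mathcal Y(tz)$, with $t<1$. The new closed loop differs from $\mathcal T_a(tz)$ by a quantity that tends uniformly to zero as $t\uparrow1$, because $U_a,V_a$ are continuous on the closed disc. Approximating $\mathcal Y(tz)$ by a Taylor polynomial makes it rational.

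Finally multiply $\mathcal Y$ by $f(s)=1/(1+\eta s)$. The closed loop becomes $f\mathcal T_a+(1-f)U_a$, where $\|f\|\le1$ and $\|(1-f)U_a\|\to0$ as $\eta\to0$. Both gains can thus be made smaller than any number above $\beta$. $\square$

## Appendix C. Proof of Lemma 3

Put $\tilde J_T=J_T+\gamma^2\|\mathbf v\|_T^2$, which does not depend on $\gamma$. Choose $H$ with $A-H\bar Q^{1/2}$ Hurwitz. Average (1), and add and subtract $H\bar Q^{1/2}x_{(N)}$ in the drift. By (3) and the Itô isometry,

$$N\|x_{(N)}\|_T^2\le c\big(\tilde J_T+\|\mathbf v\|_T^2+N\sigma^2+\mathcal E_T/N\big).$$

Also $\|\Pi^\perp\mathbf x\|_T^2+\|\mathbf u\|_T^2\le c\tilde J_T$. For large $N$, uniformly in $T$, it follows that

$$\mathcal E_T\le c\big(\tilde J_T+\|\mathbf v\|_T^2+N\sigma^2\big).\tag{22}$$

Suppose that some $\gamma_0<\gamma_p$ is viable for infinitely many $N$, and choose $\gamma_0<\gamma_1<\gamma<\gamma_p$. Disturb only agent 1, and write $\psi(x,u)^2=\|Q^{1/2}x\|_T^2+\|R^{1/2}u\|_T^2$. Then

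$$\psi(x_1,u_1)\le\tilde J_T^{1/2}+c(\mathcal E_T/N)^{1/2}.$$

By viability and (22), for one fixed large $N$ we have $\psi(x_1,u_1)\le\gamma_1\|v_1\|_T+b$, with $b$ independent of $T$ and $v_1$.

For a unit vector $a$, let $y$ solve

$$dy=(A-BK_0)y\,dt+(C-DK_0)y\,dw_1,\qquad y(0)=a-x_{10}.$$

The pair $x'=x_1+y$, $u'=u_1-K_0y$ solves (1) from $a$ with disturbance $v_1$. It satisfies $\psi':=\psi(x',u')\le\gamma_1\|v_1\|_T+b'$, with $b'$ independent of $a$, $T$ and $v_1$.

Let $T$ lie in the interval of existence of $X$ at level $\gamma$. Take $v_1=L(X(T-t))\,(x')^\eta$, constructed stepwise as in Lemma 5. Itô's formula, (5) and (12) give

$$|a|^2_{X(T)}\le\psi'^2-\gamma^2\|v_1\|_T^2+c_T\eta\big(\psi'^2+\|v_1\|_T^2\big).$$

Fix $\delta>0$ with $(1+\delta)\gamma_1^2<\gamma^2-\delta$, and choose $\eta$ with $c_T\eta\le\delta$. Then

$$|a|^2_{X(T)}\le\sup_{s\ge0}\big[(1+\delta)(\gamma_1s+b')^2-(\gamma^2-\delta)s^2\big]<\infty.$$

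The right-hand side is independent of $T$ and $a$. So $X$ is bounded, contradicting Lemma 1. $\square$
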